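\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,adjustbox,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OO}{\mathbb O}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cN}{\mathcal N}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\hB}{\widehat{\mathcal B}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tn}[1]{\|#1\|_{\mathrm{test}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
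\DeclareMathOperator{\rd}{rd}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{Representation Learning in Observable Low-Rank POMDPs with\\
Polynomial Sample Complexity and Planning Exponent $1/\gamma$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $\gamma$-observable partially observable Markov decision processes (POMDPs) with horizon $H$, $A$ actions, latent transitions of rank $d$, and possibly infinite state and observation spaces. Guo et al.\ (2023) learn such a POMDP with a maximum likelihood (MLE) oracle over a model class $\cF$, using $A^{\Omega(\gamma^{-4}\log(dH/\epsilon))}$ episodes. We give an MLE-based algorithm that needs only $\widetilde O(dAH^5\gamma^{-4}\epsilon^{-2}\log|\cF|)$ episodes. Its planner is explicit, its running time does not depend on the number of states or observations, and its exponent is $1/\gamma$ up to a logarithm. On tabular POMDPs the planner runs in time $(OA)^{O(\gamma^{-1}\log(H\log(eS)/\epsilon))}$. The best previous exponent was of order $1/\gamma^2$, and $1/\gamma$ is optimal under the Exponential Time Hypothesis. The main tool is a contraction inequality for $k$-dimensional volumes under the Bayes filter.
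\end{abstract}

\section{Introduction}
In a POMDP the agent sees only noisy observations of a hidden state, so a good action may depend on the whole history. Both learning and planning are intractable without further structure. Two well-studied restrictions are \emph{decodability}, under which a short suffix of the history determines the belief \citep{efroni}, and \emph{$\gamma$-observability}, under which distant beliefs induce distant observation laws \citep{evendar,gmrplan}. With low-rank latent transitions, either one allows learning from polynomially many episodes, by algorithms that search a version space or maintain a distribution over all models \citep{omle,chen}.

\citet{guo} replaced this search by calls to an MLE oracle and planning in one fitted model. They treat the last $L$ observations and actions as a state, and need $\widetilde O(d^4A^{2L}H^5\epsilon^{-2}\log|\cF|)$ episodes. Under $\gamma$-observability their $L$ is at least of order $\gamma^{-4}\log(dH/\epsilon)$. The window therefore has two costs. (1) Uniform exploration across it makes the sample complexity quasi-polynomial. (2) Value iteration ranges over all windows. Even for a known tabular POMDP, the best planners have $\gamma^{-2}$ in the exponent \citep{gmrplan,dobson}, while the known lower bound has $\gamma^{-1}$ \citep{gmrplan}. This leads to our question:
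\begin{center}
\emph{Does an MLE oracle suffice to learn observable low-rank POMDPs from polynomially many episodes, with planning as fast as the lower bound permits?}
\end{center}

We show that it does; see Table~\ref{tab}. For (1), we use a bonus that measures how far a belief is from being a combination of past beliefs with small coefficients. One uniform action per episode then suffices, and the sample complexity is linear in $d$ and $A$ (Theorem~\ref{thm:main}). For (2), we prove that a window of length $\widetilde O(1/\gamma)$ approximately confines the belief to a subspace of dimension $\lceil1/\gamma\rceil$, although it is too short to determine the belief (Theorem~\ref{thm:rank}). Value iteration over these subspaces closes the gap in the exponent (Theorem~\ref{thm:plan}).

The same tools give three further results. The filter forgets its prior after $O(\gamma^{-2}\log(d/\epsilon))$ steps (Proposition~\ref{prop:forget}). For $\ell$-step decodable POMDPs, the factor $d^4A^{2\ell}$ of \citet{guo} becomes $dA^\ell$ (Theorem~\ref{thm:dec}). If a version space is allowed, we save a factor $d$ over the best bound we know under $\gamma$-observability (Proposition~\ref{prop:vs}).

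\begin{table}[t]
\centering
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{lll}
\toprule
\emph{Learning, rank $d$} & Episodes & Computation\\\midrule
\citet{guo} & $d^4H^5A^{\Omega(\gamma^{-4}\log(dH/\epsilon))}$ & MLE, value iteration over all windows\\
\citet{psrucb} & $\mathrm{poly}(d,A,H,\gamma^{-1},O)$ & Constrained MLE, planning oracle\\
Theorem~\ref{thm:main} & $dAH^5\gamma^{-4}$ & MLE, Algorithm~\ref{alg:plan}\\
\citet{chen} & $d^2AH^2\gamma^{-2}$ & Version space or posterior over $\cF$\\
Proposition~\ref{prop:vs} & $dAH^2\gamma^{-2}$ & Version space\\\midrule
\emph{Planning, tabular} & \multicolumn{2}{l}{Time}\\\midrule
\citet{gmrplan} & \multicolumn{2}{l}{$H(OA)^{O(\gamma^{-4}\log(SH/\epsilon))}$ or $H(OA)^{O(\gamma^{-2}\log^2(SH/\epsilon))}$}\\
\citet{dobson} & \multicolumn{2}{l}{$(SAOH/\epsilon)^{O(\gamma^{-2}\log(H/\epsilon))}$}\\
Theorem~\ref{thm:plan} & \multicolumn{2}{l}{$(OA)^{O(\gamma^{-1}\log(H\log(eS)/\epsilon))}$}\\
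\bottomrule
\end{tabular}
\end{adjustbox}
\caption{Guarantees under $\gamma$-observability, with $S$ states and $O$ observations where these are finite. Episode counts omit the common factor $\epsilon^{-2}\log|\cF|$ and other logarithms.}
\label{tab}
\end{table}

\section{Related Work}
\paragraph{Learning in POMDPs.}
\citet{omle} obtain polynomial sample complexity for observable POMDPs by optimistic MLE. \citet{chen} obtain $\widetilde O(dAH^2\nu^2\epsilon^{-2}\log|\cF|)$, where $\nu$ is the $L^1$ norm of a linear left inverse of the emission. Observability gives $\nu=O(\sqrt d/\gamma)$ by the Kadec--Snobar theorem, which is the entry in Table~\ref{tab}. \citet{psrucb} avoid optimistic planning, and we follow their scheme for collecting data. Their bound grows with the number of core tests, which here is the number of observations, and they assume a planning oracle. \citet{gmrlearn} use no oracle, but need a tabular model and quasi-polynomially many episodes. Our simulation argument uses link functions, as do \citet{uehara} and \citet{cai}.

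\paragraph{Planning in POMDPs.}
\citet{gmrplan} plan by showing that the filter forgets its prior. They also show that forgetting can take $\Omega(\gamma^{-2})$ steps, so that route cannot reach the exponent $1/\gamma$. The closest work is that of \citet{dobson}, who describe the belief by a window together with a few real numbers, as we do. They assume that the state can be guessed from one observation with probability $\rho$. This is weaker than observability, which gives $\rho=\Omega(\gamma^2)$. On observable POMDPs their bound can be better than ours only if $\log S\ge(H/\epsilon)^{\Omega(1/\gamma)}$. Our planner also draws on covers of the reachable beliefs \citep{hsu} and on sampled backups \citep{rust,kearns}.

\paragraph{Representation Learning in RL.}
MLE-based exploration in low-rank MDPs goes back to \citet{flambe}. \citet{huangcheng} recently obtained near-optimal rates in that fully observed setting, with a better dependence on $H$ than ours. They measure uncertainty through test functions so that the analysis can use the true features, and our bonus serves the same purpose. \citet{zhang} study decodable POMDPs and reach observable ones through long windows. They also note that the backups of \citet{guo} are not linear in the learned features and require integration over observations.

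\section{Preliminaries}
\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $e_i$ for the standard basis, $\one$ for the all-ones vector, and $\|f\|_1$ for the $L^1$ norm of a function. \emph{Homogeneous} means $f(cx)=cf(x)$ for all $c\ge0$. We assume $A,H\ge2$ and $\epsilon,\delta\in(0,1/2]$. The symbol $\widetilde O$ hides logarithms of $d,H,1/\gamma,1/\epsilon$ and $1/\delta$.

\paragraph{POMDP Setting.}
The state space $\cS$ and observation space $\cO$ are $\sigma$-finite measure spaces, and all kernels have jointly measurable densities. At step $h\in[H]$ the agent sees $o_h\sim\OO_h(\cdot|s_h)$, receives a known reward $r_h(o_h)\in[0,1]$, and takes an action $a_h$. Then $s_{h+1}\sim\PP_h(\cdot|s_h,a_h)$. We write $\OO_hf=\int\OO_h(\cdot|s)f(s)ds$.

A history is $\tau_h=(o_1,a_1,\dots,o_h,a_h)$, and a \emph{window} is a block of consecutive pairs $(o_t,a_t)$. Policies may be randomized and may use the whole history. We write $\pi(\tau)$ for the probability of the actions in $\tau$ given its observations. Integrals over histories or windows include sums over actions. In the learning results the total reward is at most $1$ in every model, as in the proofs of \citet{guo}. Otherwise, replace $\epsilon$ by $\epsilon/H$.

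\paragraph{Low-rank transition kernel.}
\begin{definition}
A POMDP has rank $d$ if $\PP_h(s'|s,a)=\omega_{h+1}(s')^\top\psi_h(s,a)$ for maps $\omega_{h+1},\psi_h$ into $\R^d$.
\end{definition}
By Lemma~\ref{lem:normal} we may assume that each coordinate of $\omega_{h+1}$ is a probability density and that $\|\psi_h\|_\infty\le1$. Then $\one^\top\psi_h=1$. We set every coordinate of $\omega_1$ to the initial density. The last transition is irrelevant, so we set $\psi_H=e_1$. Let $C_\psi=\sup_{h,s,a}\|\psi_h(s,a)\|_1\in[1,d]$. A tabular POMDP has this form with $d=S$ and $C_\psi=1$.

\paragraph{Belief features.}
Define
\[
\mu_h=\OO_h\omega_h,\qquad \nu_h=\tfrac1d\one^\top\mu_h,\qquad
B_h(o,a)=\int\psi_h(s,a)\,\OO_h(o|s)\,\omega_h(s)^\top ds\in\R^{d\times d}.
\]
For a window $w$ on steps $h,\dots,t$, let $M_w=B_t(o_t,a_t)\cdots B_h(o_h,a_h)$. A history $\tau=\tau_{h-1}$ has unnormalized feature $\tilde x_h(\tau)=M_\tau e_1$ and likelihood $P(\tau)=\one^\top\tilde x_h(\tau)$. If $P(\tau)>0$, its \emph{feature} is $x_h=\tilde x_h/P(\tau)$, and $\omega_h^\top x_h$ is the density of $s_h$ given $\tau$. If $P(\tau)=0$ then $\tilde x_h=0$.

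We use the norm $|x|_h=\max\{\|\omega_h^\top x\|_1,\|x\|_1/C_\psi\}$, and $|X|_h=\sum_i|Xe_i|_h$ for $X\in\R^{d\times d}$. Features satisfy $|x_h|_h=1$ and $\|x_h\|_\infty\le1$. By the triangle inequality,
\begin{equation}\label{eq:norm}
\frac{\|x\|_1}{C_\psi}\le|x|_h\le\|x\|_1,\qquad
|B_h(o,a)x|_{h+1}\le\int\OO_h(o|s)\,|\omega_h(s)^\top x|\,ds\le d^2\nu_h(o)|x|_h .
\end{equation}
For a homogeneous function $f$ of vectors or matrices, let
\[
\cT_hf(X)=\int\max_af\big(B_h(o,a)X\big)\,do .
\]
By \eqref{eq:norm}, if $f$ is $\lambda$-Lipschitz for $|\cdot|_{h+1}$, then $\cT_hf$ is $\lambda$-Lipschitz for $|\cdot|_h$.

\paragraph{Function approximation and oracles.}
\begin{assumption}[Realizability]\label{ass:real}
The true POMDP $\theta^*$ belongs to a known finite class $\cF$ of rank-$d$ POMDPs.
\end{assumption}
A member of $\cF$ specifies all $H$ steps. We mark the objects of a model by $\theta$, and those of $\theta^*$ by $*$. The law of a trajectory under a policy $\pi$ is $P^\pi_\theta$.

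The MLE oracle returns a maximizer over $\cF$ of the total log-likelihood $\sum_\tau\log P_\theta(\tau)$ of the stored trajectories. For a returned model, in the coordinates above, we assume that we can evaluate $\mu_h(o)$ and $B_h(o,a)$ and sample from $\nu_h$. \citet{guo} similarly integrate over the latent state of the fitted model and compute an optimal design for it. Running times count these queries and real arithmetic operations.

\section{Warmup: Low-rank POMDPs with $\ell$-step Decodability}
\begin{assumption}[Decodability]\label{ass:dec}
Each model in $\cF$ has measurable maps $\phi_h$, $h\ge\ell$, such that $x_{h+1}(\tau_h)=\phi_h(w)$ whenever $P(\tau_h)>0$, where $w$ consists of the last $\ell$ pairs of $\tau_h$.
\end{assumption}

\subsection{Algorithm Description}
Let $h^+=\min\{h+\ell,H\}$. A \emph{test} at step $h$ is a sequence $\zeta=(o_h,a_h,\dots,o_{h^+})=(w,o_{h^+})$, which contains at most $\ell$ actions. Let $Q_hx(\zeta)=\mu_{h^+}(o_{h^+})^\top M_wx$. For a feature $x$, this is the conditional likelihood of the test. For a function $q$ of tests, let
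\[
\tn q=\int\max_{a_h}\int\max_{a_{h+1}}\cdots\int|q(\zeta)|\,do_{h^+}\cdots do_h
=\max_\pi\int\pi(\zeta)|q(\zeta)|\,d\zeta .
\]
Suppose histories $\tau^{1,h},\dots,\tau^{n-1,h}$ of length $h-1$ have been stored. We call them \emph{anchors}, and write $x^\theta_{j,h}$ for their features in the model $\theta$. The bonus with radius $\alpha$ is
\begin{equation}\label{eq:bonus}
b^\theta_h(x)=\inf_{c\in\R^{n-1}}\Big\{\Big\|Q^\theta_h\Big(x-\sum_{j<n}c_jx^\theta_{j,h}\Big)\Big\|_{\mathrm{test}}+\alpha\|c\|_2\Big\}.
\end{equation}
It is a seminorm, and $b_h^\theta(x)\le\tn{Q^\theta_hx}\le|x|_h$.

Call $u=(u_h)_{h\in[H]}$ \emph{admissible} if each $u_h:\R^d\to\R$ is homogeneous and $1$-Lipschitz for $|\cdot|_h$. The bonus is admissible. So is the expected reward $u_h(x)=\int r_h(o)\mu_h(o)^\top x\,do$, which we also denote by $r$. The subroutine $\textsc{Plan}(\theta,u,\epsilon)$ returns a policy that maximizes $\E^\pi_\theta\sum_hu_h(x_h)$ over all policies, up to an error $\epsilon$.

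\begin{algorithm}[t]
\caption{Exploration with the span bonus}\label{alg:learn}
\begin{algorithmic}[1]
\REQUIRE Class $\cF$, test length $\ell$, parameters $\Lambda,\alpha,K,\epsilon$.
\FOR{$n\in[K]$}
\STATE Let $\theta_n$ be the MLE on the stored trajectories.
\STATE Define $b^{\theta_n}$ by \eqref{eq:bonus}, and let $\pi^n=\textsc{Plan}(\theta_n,b^{\theta_n},\epsilon/(4\Lambda))$.
\STATE For each $h\in[H]$, run one episode that takes $h-1$ actions from $\pi^n$ and then acts uniformly. Store it up to $o_{h^+}$. Its first $h-1$ pairs form the anchor $\tau^{n,h}$.
\ENDFOR
\STATE \textbf{Return} the uniform mixture of $\textsc{Plan}(\theta_n,r,\epsilon/2)$, $n\in[K]$.
\end{algorithmic}
\end{algorithm}

We always run Algorithm~\ref{alg:learn} with
\begin{equation}\label{eq:param}
\beta=\log\frac{2|\cF|}\delta,\qquad\alpha^2=16A^\ell\beta,\qquad
K=\Big\lceil\frac{C\alpha^2dH^4\Lambda^4}{\epsilon^2}\log\frac{dH\Lambda}\epsilon\Big\rceil,
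\end{equation}
where $C$ is a large absolute constant.

\subsection{Analysis}
\begin{theorem}[Decodable POMDPs]\label{thm:dec}
Under Assumptions~\ref{ass:real} and~\ref{ass:dec}, with probability at least $1-\delta$, Algorithm~\ref{alg:learn} with $\Lambda=2$ returns an $\epsilon$-optimal policy after
\[
HK=O\Big(\frac{dA^\ell H^5}{\epsilon^2}\log\frac{dH}\epsilon\log\frac{|\cF|}\delta\Big)
\]
episodes. It makes $K$ oracle calls and takes further time $\mathrm{poly}(K)\,(dAH/\epsilon)^{O(\ell)}$.
\end{theorem}
The factor $dA^\ell$ equals the one that \citet{chen} obtain with a version space.

\section{Low-rank POMDPs with $\gamma$-Observability}
\begin{assumption}[Observability]\label{ass:obs}
For some known $\gamma\in(0,1]$, each model in $\cF$ satisfies $\|\OO_hp-\OO_hp'\|_1\ge\gamma\|p-p'\|_1$ for all $h$ and all probability densities $p,p'$.
\end{assumption}
The proof in \citet{guo} also needs this for fitted models, since it applies belief contraction to them.

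\subsection{Short windows have low rank}\label{sec:rank}
Fix a $\gamma$-observable model and an integer $k\ge2$. For integrable $G:\cS\to\R^k$, define
\[
\Phi(G)=\inf_{R\in\R^{k\times k},\ |\det R|=1}\int\|RG(s)\|_2\,ds .
\]
This behaves like the $k$-th root of the volume spanned in $L^1$ by the coordinates of $G$.

\begin{lemma}[Volume contraction]\label{lem:vol}
Applying a Markov kernel to each coordinate of $G$ does not increase $\Phi$. Moreover,
\[
\int\Phi\big(\OO_h(o|\cdot)\,G\big)\,do\le(1-\rho_k)\Phi(G),\qquad
\rho_k=\frac{(k-1)\gamma^2}{5(1+k\gamma)} .
\]
\end{lemma}
We have $\rho_2\ge\gamma^2/15$, whereas $\rho_k\ge\gamma/15$ once $k-1\ge1/\gamma$. The case $k=2$ gives filter stability.

\begin{proposition}[Forgetting]\label{prop:forget}
Let $p$ be the density of $s_{h+L}$ given $\tau_{h+L-1}$. Let $\bar p$ be the posterior computed from the last $L$ pairs alone, with prior $\frac1d\one^\top\omega_h$ on $s_h$. Under every policy, $\E\|p-\bar p\|_1\le3\sqrt d\,e^{-\gamma^2L/15}$.
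\end{proposition}
This shortens the memory in Proposition~1 of \citet{guo} from $O(\gamma^{-4}\log(d/\epsilon))$ to $O(\gamma^{-2}\log(d/\epsilon))$. \citet{gmrplan} reached $\gamma^{-2}$ only at the price of a second logarithm.

To use larger $k$, we measure the distance of a matrix from rank $k-1$ by
\[
\err_h(X)=\inf_{\dim E\le k-1}\ \sum_{i=1}^d\ \min_{y\in E}|Xe_i-y|_h ,
\]
where $E$ ranges over subspaces of $\R^d$. This function is homogeneous and $1$-Lipschitz for $|\cdot|_h$.

\begin{theorem}[Approximate rank of a window]\label{thm:rank}
For all $X\in\R^{d\times d}$, $L\ge1$ and $h+L\le H+1$,
\[
\cT_h\cdots\cT_{h+L-1}\err_{h+L}(X)=\max_\pi\int\pi(w)\err_{h+L}(M_wX)\,dw
\le41\sqrt k\,(2+\log(kd))\,(1-\rho_k)^L|X|_h .
\]
\end{theorem}

\subsection{Algorithm and Analysis}
The planner is Algorithm~\ref{alg:plan}. It uses $k=\min\{\lceil1/\gamma\rceil,H\}+1$ and
\begin{equation}\label{eq:planparam}
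\kappa=\frac\epsilon{50H^3kC_\psi^2},\quad
L=\min\Big\{H,\Big\lceil\frac{15}\gamma\log\frac{41\sqrt k(2+\log(kd))}\kappa\Big\rceil\Big\},\quad
m=\Big\lceil\frac{Cd^6}{\kappa^2}\log\frac{dH}\kappa\Big\rceil .
\end{equation}
A \emph{$\kappa$-estimate} of $u$ is a random family of homogeneous functions $\hat u_h$ such that, with probability at least $1-\kappa/2$, $|\hat u_h(x)-u_h(x)|\le\kappa|x|_h$ for all $h$ and $x$. Lemma~\ref{lem:est} constructs such estimates for the reward and the bonus. The policy repeats Algorithm~\ref{alg:plan} with fresh randomness in each episode, so its value includes an average over this randomness.

\begin{algorithm}[t]
\caption{$\textsc{Plan}(\theta,u,\epsilon)$: value iteration on window subspaces}\label{alg:plan}
\begin{algorithmic}[1]
\STATE Draw a $\kappa$-estimate $\hat u$ and independent samples $o_h^1,\dots,o_h^m\sim\nu_h$ for each $h$. Set
\[
\hT_hf(X)=\frac1m\sum_{i=1}^m\frac{\max_af(B_h(o^i_h,a)X)}{\nu_h(o_h^i)},\qquad\hB_hf=\hat u_h+\hT_hf .
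\]
\STATE For $L<t\le H$, consider each window $w$ on steps $t-L,\dots,t-1$ that uses sampled observations, and each subspace spanned by at most $k-1$ columns of $M_w$. Put into $\cN_t$ a Euclidean $(\kappa/d^2)$-net of the unit sphere of that subspace.
\STATE Let $\rd_t(y)$ be an $\ell_1$-nearest point to $y$ in $\{0\}\cup\{cz:c\ge0,\ z\in\cN_t\}$. Break ties by the first $z$ and then the least $c$.
\STATE For $t=H,\dots,1$, define the homogeneous function
\[
\hat V_t=\begin{cases}\hB_t\cdots\hB_H0&\text{if }t+L>H,\\
\hB_t\cdots\hB_{t+L-1}(\hat V_{t+L}\circ\rd_{t+L})&\text{otherwise,}\end{cases}
\]
and tabulate it on $\cN_t$ if $t>L$.
\STATE At each step $h<H$, track $x_h$ exactly and play $a_h\in\arg\max_a\hat V_{h+1}(B_h(o_h,a)x_h)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Planning]\label{thm:plan}
For every $\gamma$-observable rank-$d$ POMDP and every admissible $u$, the policy in Algorithm~\ref{alg:plan} is $\epsilon$-optimal. An episode takes $(dAH/\epsilon)^{O(L)}$ operations and evaluations of $\hat u$, where
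\[
L=O\Big(\frac1\gamma\log\frac{HC_\psi\log(ed)}\epsilon\Big)\le O\Big(\frac1\gamma\log\frac{dH}\epsilon\Big).
\]
For a tabular POMDP with rewards $r_h\in[0,1]$, using exact sums in place of samples gives a deterministic $\epsilon$-optimal policy in time $(OA)^{O(\gamma^{-1}\log(H\log(eS)/\epsilon))}$.
\end{theorem}

\citet{gmrplan} prove that, under the Exponential Time Hypothesis, no algorithm finds $\epsilon$-optimal policies for $\gamma$-observable tabular POMDPs in time $(SAHO)^{o(\log(SAHO/\epsilon)/\gamma)}$. Theorem~\ref{thm:plan} attains that bound. We now state our main result.

\begin{theorem}[PAC bound under $\gamma$-observability]\label{thm:main}
Under Assumptions~\ref{ass:real} and~\ref{ass:obs}, run Algorithm~\ref{alg:learn} with $\ell=1$ and $\Lambda=16/\gamma$. With probability at least $1-\delta$, it returns a policy that is $\epsilon$-optimal among all history-dependent policies, after
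\[
HK=O\Big(\frac{dAH^5}{\gamma^4\epsilon^2}\log\frac{dH}{\gamma\epsilon}\log\frac{|\cF|}\delta\Big)
\]
episodes. It makes $K$ calls to the MLE oracle and takes further time
\[
\mathrm{poly}(K)\cdot\Big(\frac{dAH}{\gamma\epsilon}\Big)^{O\left(\gamma^{-1}\log(dH/(\gamma\epsilon))\right)} .
\]
\end{theorem}

\begin{remark}[Computation]
When $|\cF|=1$ the oracle is of no help and learning is planning. The lower bound above therefore also limits every algorithm in the setting of Theorem~\ref{thm:main}.
\end{remark}

A search over $\cF$ improves the powers of $H$ and $\gamma$.
\begin{proposition}[Version space]\label{prop:vs}
Let Assumptions~\ref{ass:real} and~\ref{ass:obs} hold, and let $\cF_n$ be the set of models whose log-likelihood before round $n$ is within $2\beta$ of the maximum. Collect data as in Algorithm~\ref{alg:learn} with $\ell=1$, but let $(\theta_n,\pi^n)$ maximize the expected reward over $\theta\in\cF_n$ and all policies. With probability at least $1-\delta$, the uniform mixture of the $\pi^n$ is $\epsilon$-optimal after $\widetilde O(dAH^2\gamma^{-2}\epsilon^{-2}\beta)$ episodes.
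\end{proposition}

\section{Highlight of the Analysis}
\paragraph{Volume contraction.}
Two-dimensional volumes are a known tool for filter stability \citep{atar} and for quantum trajectories \citep{benoist}. We use $k$-dimensional volumes, in the position of \citet{lewis}. There $G$ defines an isotropic random unit vector $v\in\R^k$. Observability forces one observation to move the matrix $k\E[vv^\top]=I$ by an expected Frobenius distance of order at least $k\gamma$. A move of size $t$ lowers the log-determinant by order $\min\{t^2,t\}$. Dividing by $k$ gives the rate $\min\{k\gamma^2,\gamma\}$.

\paragraph{From volume to rank.}
A union bound over all sets of $k$ columns would cost $d^k$ and bring the window back to length $\gamma^{-2}\log d$. We instead track $k$ random combinations of the columns. Heavy-tailed coefficients, as in sketches for $\ell_1$ problems \citep{wz,song}, lose only a factor logarithmic in $d$. The window then grows with $\log\log d$.

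\paragraph{One uniform action suffices.}
Under observability, the conditional expectation of any bounded function of the future equals that of a function of the next observation, bounded by $O(1/\gamma)$. The difference between two models thus telescopes into terms with two observations and one action. The bonus bounds all such terms at once, so they may depend on the history in any way. We need the Hahn--Banach theorem only for one functional at a time. This avoids the factor $\sqrt d$ that a linear inverse of $\OO_h$ can cost.

\paragraph{Transfer to the true features.}
The coefficients $c$ in \eqref{eq:bonus} index stored histories, so they have the same meaning in every model. Coefficients that are good in $\theta^*$ can be reused in $\theta_n$. The elliptical potential lemma is then applied only to the true features, which do not change between rounds.

\section{Conclusion}
An MLE oracle suffices to learn observable low-rank POMDPs with a number of episodes linear in $d$ and $A$, up to logarithms. Under the Exponential Time Hypothesis, the right dependence of the planning exponent on $\gamma$ is $1/\gamma$. We do not know whether MLE alone can remove the factor $H^3\gamma^{-2}$ that separates Theorem~\ref{thm:main} from Proposition~\ref{prop:vs}, or whether the $\log\log S$ term in the tabular exponent is needed.

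\appendix
\section{Technical Lemmas}
The first lemma is the barycentric spanner construction of \citet{ak}. The second is a standard argument for column selection; see \citet{chier}.

\begin{lemma}\label{lem:normal}
A rank-$d$ kernel has a factorization in which each coordinate of $\omega$ is a probability density and $\|\psi\|_\infty\le1$.
\end{lemma}
\begin{proof}
The $L^1$ closure of $\{\PP_h(\cdot|s,a)\}_{s,a}$ is a compact set of densities whose span has dimension $d'\le d$. Choose $d'$ of its elements with the largest absolute determinant. By Cramer's rule, every element has coefficients in $[-1,1]$ in this basis. If $d'<d$, repeat a basis element with coefficient zero.
\end{proof}

\begin{lemma}\label{lem:cols}
For $Y\in\R^{d\times d}$, some subspace spanned by at most $k-1$ columns of $Y$ lies within $|\cdot|_h$-distance $k\err_h(Y)$ of $Y\one$.
\end{lemma}
\begin{proof}
Let $y_i=Ye_i$. Take vectors $\hat y_i$ in a subspace of dimension at most $k-1$, and numbers $\delta_i>|y_i-\hat y_i|_h$. Among the vectors $\hat y_i/\delta_i$, choose a basis $J$ of their span with the largest absolute determinant. Then $\hat y_i=\sum_{j\in J}c_{ij}(\delta_i/\delta_j)\hat y_j$ with $|c_{ij}|\le1$. Hence $|y_i-\sum_{j\in J}c_{ij}(\delta_i/\delta_j)y_j|_h\le k\delta_i$. Sum over $i$ and let $\sum_i\delta_i$ decrease to $\err_h(Y)$. There are only finitely many sets $J$, so one of them satisfies the limiting bound.
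\end{proof}

\begin{lemma}[Link functions]\label{lem:link}
In a $\gamma$-observable model, each $W:\cS\to[-1,1]$ admits $g:\cO\to[-4/\gamma,4/\gamma]$ with $\int g\mu_h=\int W\omega_h$. One can choose $g(o)$ jointly measurable in $o$ and the vector $\int W\omega_h$.
\end{lemma}
\begin{proof}
By scaling, $\|\OO_hf\|_1\ge\gamma\|f\|_1$ whenever $\int f=0$. For general $f$, let $c=\int f$, so that $|c|\le\|\OO_hf\|_1$. Subtracting $c$ times any density gives
\[
\|f\|_1\le|c|+\gamma^{-1}(\|\OO_hf\|_1+|c|)\le3\gamma^{-1}\|\OO_hf\|_1 .
\]
So the functional $\OO_hf\mapsto\int Wf$ is well defined and has norm at most $3/\gamma$. By Hahn--Banach it is represented by some $g$ with $|g|\le3/\gamma$.

The set $\mathcal K=\{\int W\omega_h:|W|\le1\}\subset\R^d$ is bounded, convex and symmetric. It therefore lies in a polytope contained in $\frac43\mathcal K$. Choose $g$ at each vertex of this polytope, and interpolate linearly on a triangulation.
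\end{proof}

\begin{lemma}\label{lem:mart}
For an adapted sequence $Y_1,\dots,Y_N\in[0,1]$, with probability at least $1-\delta/2$,
$\sum_i\E[Y_i|\mathrm{past}]\le2\sum_iY_i+2\log(2/\delta)$.
\end{lemma}
\begin{proof}
Since $e^{-y}\le1-y/2$ on $[0,1]$, the variable $\exp\sum_i(\frac12\E[Y_i|\mathrm{past}]-Y_i)$ has mean at most $1$. Apply Markov's inequality.
\end{proof}

\begin{lemma}[Elliptical potential; Lemma 11 of \citealp{aps}]\label{lem:ell}
Let $x_1,\dots,x_K\in\R^d$ satisfy $\|x_n\|_2^2\le d$, and let $\Sigma_n=\lambda I+\sum_{j<n}x_jx_j^\top$ with $\lambda>0$. Then $\sum_n\min\{1,x_n^\top\Sigma_n^{-1}x_n\}\le2d\log(1+K/\lambda)$.
\end{lemma}

\section{Missing Proofs of Section~\ref{sec:rank}}
\subsection{Proof of Lemma~\ref{lem:vol}}
For each fixed $R$, a Markov kernel does not increase $\int\|RG\|_2$, by the triangle inequality. This proves the first claim.

If the coordinates of $G$ are linearly dependent in $L^1$, then $G$ takes values in a hyperplane almost everywhere. A matrix of determinant one can shrink that hyperplane arbitrarily, so both sides of the second claim vanish. Otherwise $R\mapsto\int\|RG\|_2$ is a norm, and the infimum is attained. Replacing $G$ by $RG$ changes neither side, so we assume that $R=I$ is optimal.

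\emph{Isotropy.} Draw $s$ from the density $p=\|G\|_2/\Phi(G)$, let $v=G(s)/\|G(s)\|_2$, and draw $o\sim\OO_h(\cdot|s)$. Write $q=\OO_hp$. If $\tr Z=0$ then $\det e^{tZ}=1$, and differentiating $\int\|e^{tZ}G\|_2$ at $t=0$ gives $\E[v^\top Zv]=0$. Hence $\E[vv^\top]=I/k$. Let $C_o=k\E[vv^\top|o]$, which has trace $k$. By Jensen's inequality,
\begin{equation}\label{eq:det}
\frac{\Phi(\OO_h(o|\cdot)G)}{\Phi(G)}=q(o)\inf_R\E\big[\|Rv\|_2\,\big|\,o\big]
\le q(o)\inf_R\sqrt{\tfrac1k\tr(RC_oR^\top)}=q(o)(\det C_o)^{1/(2k)} .
\end{equation}
The last infimum is attained at a multiple of $C_o^{-1/2}$, and is zero if $C_o$ is singular.

\emph{The observation moves $C_o$.} Let $Y=kvv^\top-I$. Then $\E Y=0$, and $\|Y\|_F=\sqrt{k(k-1)}$ always. For any fixed matrix $\Gamma$, the function $p\langle\Gamma,Y\rangle$ has integral zero, so observability gives
\[
\E|\langle\Gamma,C_o-I\rangle|\ge\gamma\,\E|\langle\Gamma,Y\rangle| .
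\]
Average over $\Gamma$ with independent standard Gaussian entries, as in the Marcinkiewicz--Zygmund extension theorem. With $t_o=\|C_o-I\|_F$, this gives $\E t_o\ge\gamma\sqrt{k(k-1)}$. Also $t_o\le k$, because $C_o-I=\E[Y|o]$.

\emph{The determinant drops.} Write the eigenvalues of $C_o$ as $1+y_i$. Then $\sum_iy_i=0$, $\sum_iy_i^2=t_o^2$ and $-1\le y_i\le t_o$. On this range,
\[
y-\log(1+y)=\int_0^y\frac z{1+z}\,dz\ge\frac{y^2}{2(1+t_o)} .
\]
Therefore $(\det C_o)^{1/(2k)}\le e^{-z_o}$, where $z_o=t_o^2/(4k(1+t_o))\le1/4$. We have $e^{-z}\le1-7z/8$ on $[0,1/4]$, and $t^2/(1+t)$ is convex and increasing for $t\ge0$. Hence
\[
\E(\det C_o)^{1/(2k)}\le1-\frac7{32k}\cdot\frac{\gamma^2k(k-1)}{1+k\gamma}\le1-\rho_k .
\]
Integrating \eqref{eq:det} over $o$ finishes the proof. \qed

\subsection{Two consequences}
For a window $w$ of length $L$, let $G^w$ be the result of applying the unnormalized filter to $G$. That is, we alternately multiply by $\OO_t(o_t|\cdot)$ and apply $\PP_t(\cdot|\cdot,a_t)$. Iterating Lemma~\ref{lem:vol} gives, for every policy,
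\begin{equation}\label{eq:iter}
\int\pi(w)\,\Phi(G^w)\,dw\le(1-\rho_k)^L\Phi(G).
\end{equation}
This holds whether or not the last transition is applied.

Next, for $G=(g_1,\dots,g_k)$, let $\delta_j$ be the $L^1$ distance from $g_j$ to $\spn(g_1,\dots,g_{j-1})$. We claim that
\begin{equation}\label{eq:lower}
\Phi(G)\ge\sqrt k\,(\delta_1\cdots\delta_k)^{1/k}.
\end{equation}
By Hahn--Banach there are functions $|\varphi_j|\le1$ with $\int\varphi_jg_j=\delta_j$ and $\int\varphi_jg_i=0$ for $i<j$. The matrix $D=\int G\varphi^\top$ is triangular with determinant $\prod_j\delta_j$. Let $|\det R|=1$, and let $\|\cdot\|_*$ be the nuclear norm. The AM--GM inequality for singular values gives
\[
|\det D|^{1/k}\le\frac1k\|RD\|_*\le\frac1k\int\|RG\|_2\|\varphi\|_2\le\frac1{\sqrt k}\int\|RG\|_2,
\]
which proves \eqref{eq:lower}.

\begin{proof}[Proof of Proposition~\ref{prop:forget}]
Condition on $\tau_{h-1}$, and take $k=2$ and $G=(\frac1d\one^\top\omega_h,\ \omega_h^\top x_h)$. Then $\Phi(G)\le2$ and $G^w=(\bar Z\bar p,Zp)$, where $\bar Z$ and $Z$ are the two likelihoods of $w$. Since $\|x_h\|_\infty\le1$, we have $Z\le d\bar Z$. For every $c\in\R$,
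\[
\|p-\bar p\|_1\le\|p-c\bar p\|_1+|1-c|\le2\|p-c\bar p\|_1 .
\]
So \eqref{eq:lower} and $\|p-\bar p\|_1\le2$ give
$\Phi(G^w)\ge(Z\bar Z\|p-\bar p\|_1)^{1/2}\ge Z\|p-\bar p\|_1/\sqrt{2d}$.
The window has law $\pi(w)Z\,dw$, so \eqref{eq:iter} gives the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}
The equality is backward induction. For the inequality, assume $X\ne0$ and fix a policy. Let $f_i=\omega_h^\top Xe_i$, and define $f_i^w$ without the last transition. If $a$ is the last action of $w$, the linear map $f\mapsto\int\psi_{h+L-1}(s,a)f(s)ds$ sends $f^w_i$ to $M_wXe_i$. It has norm at most one from $L^1$ to $|\cdot|_{h+L}$. Hence
\[
\err_{h+L}(M_wX)\le\varepsilon_w:=\inf_{E\subset L^1,\ \dim E\le k-1}\ \sum_i\dist(f_i^w,E).
\]
For $i\in[d]$ and $j\in[k]$, let $U_{ij}$ be uniform on $[-1,1]$ and let $Z_{ij}$ be standard exponential, all independent. Put $g_j=\sum_i(U_{ij}/Z_{ij})f_i$ and $G=(g_1,\dots,g_k)$. Expectations below are over these variables.

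\emph{Lower bound on the final volume.} Fix $w$ with $\varepsilon_w>0$, fix $j$, and condition on the coefficients of $g_1,\dots,g_{j-1}$. Let $E=\spn(g^w_1,\dots,g^w_{j-1})$ and $\sigma_i=\dist(f_i^w,E)$, so that $\sum_i\sigma_i\ge\varepsilon_w$.

Condition also on $(Z_{ij})_i$, and let $i^*$ attain $\xi=\max_i\sigma_i/Z_{ij}$. Take a functional of norm one that vanishes on $E$ and equals $\sigma_{i^*}$ at $f_{i^*}^w$. It shows that $\dist(g_j^w,E)\ge|\xi U_{i^*j}+c|$, where $c$ does not depend on $U_{i^*j}$. For $U$ uniform on $[-1,1]$ and any constant $c'$, we have $\E\log|U+c'|\ge\E\log|U|=-1$.

The variable $1/\xi=\min_iZ_{ij}/\sigma_i$ is exponential with mean $1/\sum_i\sigma_i$, so $\E\log\xi\ge\log\sum_i\sigma_i$ by Jensen's inequality. Thus $\E\log\dist(g_j^w,E)\ge\log\varepsilon_w-1$. By \eqref{eq:lower},
\begin{equation}\label{eq:geo}
\varepsilon_w\le\frac e{\sqrt k}\exp\E\log\Phi(G^w).
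\end{equation}

\emph{Upper bound on the initial volume.} Let $y_{ij}=|Xe_i|_h/(k|X|_h)$ and $Y=\sum_{i,j}y_{ij}/Z_{ij}$. The $kd$ weights $y_{ij}$ sum to one, and $\Phi(G)\le k|X|_hY$. Put $\lambda=2+\log(kd)$ and $p=1-1/\lambda$. Subadditivity of $t^p$ gives
\[
\E Y^p\le\Gamma(1/\lambda)\sum_{i,j}y_{ij}^p\le\lambda(kd)^{1/\lambda}\le e\lambda ,
\]
where $\Gamma$ is the gamma function. Since $(e\lambda)^{1/(\lambda-1)}\le2e$ for $\lambda\ge2$, it follows that
$\exp\E\log Y\le(e\lambda)^{1/p}\le2e^2\lambda$.

\emph{Conclusion.} By Jensen's inequality, $\exp\E\log\Phi(G^w)\le\exp(\E\log Y)\cdot\E[\Phi(G^w)/Y]$. Insert this in \eqref{eq:geo} and integrate over $w$. Applying \eqref{eq:iter} for each value of the coefficients yields
\[
\int\pi(w)\varepsilon_w\,dw\le\frac e{\sqrt k}\cdot2e^2\lambda\cdot(1-\rho_k)^L\,k|X|_h .
\]
Finally, $2e^3<41$. \qed

\section{Proof of Theorem~\ref{thm:plan}}\label{app:plan}
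Let $V_{H+1}=0$ and $V_h=u_h+\cT_hV_{h+1}$. These functions are homogeneous, and $V_h$ is $(H-h+1)$-Lipschitz. At a feature $x_h$, homogeneity gives $\cT_hV_{h+1}(x_h)=\E_{o_h}\max_{a_h}V_{h+1}(x_{h+1})$. So $V_h$ is the optimal value function.

\subsection{Sampling error}
Fix a homogeneous $\lambda$-Lipschitz function $f$ of vectors or matrices. If $|X|_h=1$, then by \eqref{eq:norm} the quantity $\hT_hf(X)$ is an average of $m$ independent variables with mean $\cT_hf(X)$ and absolute value at most $\lambda d^2$. Both $\hT_hf$ and $\cT_hf$ are $\lambda d^2$-Lipschitz. Apply Hoeffding's inequality on a $\kappa/(4d^2)$-net of the unit sphere, which has at most $(12d^2/\kappa)^{d^2}$ points. For $m$ as in \eqref{eq:planparam}, with probability at least $1-\kappa/(10H^2)$,
\begin{equation}\label{eq:unif}
|\hT_hf(X)-\cT_hf(X)|\le\kappa\lambda|X|_h\quad\text{for all }X .
\end{equation}

Let $\mathcal G$ be the event that $\hat u$ is accurate and that, for all $h$, \eqref{eq:unif} holds for the following functions: $V_{h+1}$, the vector and matrix norms $|\cdot|_{h+1}$, and $\cT_{h+1}\cdots\cT_{t-1}\err_t$ for $h<t\le H$. None of these functions depends on the samples, so $\Pr(\mathcal G)\ge1-\kappa$.

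On $\mathcal G$ we have $\hT_h|\cdot|_{h+1}\le(1+\kappa)|\cdot|_h$. The operator $\hT_h$ is monotone and subadditive. So for each listed $f$ and any $f'$,
\begin{equation}\label{eq:prop}
|f'-f|\le\eta|\cdot|_{h+1}\quad\Longrightarrow\quad
|\hT_hf'-\cT_hf|\le\big((1+\kappa)\eta+\kappa\lambda\big)|\cdot|_h .
\end{equation}
Note that $(1+\kappa)^H\le2$. Iterating \eqref{eq:prop} over $j$ steps, and adding the error of $\hat u$ at each step, gives
\begin{equation}\label{eq:block}
|\hB_t\cdots\hB_{t+j-1}V_{t+j}-V_t|\le2jH\kappa|\cdot|_t .
\end{equation}

\subsection{Rounding error}
Work on $\mathcal G$, and suppose $t+L\le H$. Then $15/\gamma\le L<H$, so $k=\lceil1/\gamma\rceil+1$ and $\rho_k\ge\gamma/15$. By the choice of $L$, the bound in Theorem~\ref{thm:rank} is at most $\kappa|X|_t$. Write $\hT^L=\hT_t\cdots\hT_{t+L-1}$. By \eqref{eq:prop},
\begin{equation}\label{eq:samperr}
\hT^L\err_{t+L}(X)\le(\kappa+2L\kappa)|X|_t\le3L\kappa|X|_t .
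\end{equation}

Let $x\in\R^d$, let $w$ be a sampled window, and let $y=M_wx=M_w\diag(x)\one$. By Lemma~\ref{lem:cols}, one of the subspaces in line~2 of Algorithm~\ref{alg:plan} is within distance $k\err_{t+L}(M_w\diag(x))$ of $y$. Its nearest point $y'$ to $y$ satisfies $|y'|_{t+L}\le2|y|_{t+L}$. Some multiple of a net point is within $\ell_1$-distance $\sqrt d\,(\kappa/d^2)\|y'\|_2\le\kappa|y'|_{t+L}$ of $y'$. By \eqref{eq:norm},
\[
D(y):=|y-\rd_{t+L}(y)|_{t+L}\le\|y-\rd_{t+L}(y)\|_1
\le kC_\psi\err_{t+L}(M_w\diag(x))+2\kappa|y|_{t+L}.
\]
This holds at every leaf of the tree that defines $\hT^LD(x)$. Since $|\diag(x)|_t\le C_\psi|x|_t$, \eqref{eq:samperr} gives
\begin{equation}\label{eq:round}
\hT^LD(x)\le(3LkC_\psi^2+4)\kappa|x|_t\le5LkC_\psi^2\kappa|x|_t .
\end{equation}

\subsection{Accuracy}
Let $\eta_t=\sup_{x\ne0}|\hat V_t(x)-V_t(x)|/|x|_t$. If $t+L>H$, then \eqref{eq:block} gives $\eta_t\le2(H-t+1)H\kappa$. If $t+L\le H$ and $\eta_{t+L}\le1$, then
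\[
|\hat V_{t+L}(\rd_{t+L}(y))-V_{t+L}(y)|\le\eta_{t+L}|y|_{t+L}+2HD(y).
\]
Together with \eqref{eq:block} and \eqref{eq:round}, this gives
\begin{equation}\label{eq:rec}
\eta_t\le(1+\kappa)^L\eta_{t+L}+10LHkC_\psi^2\kappa+2LH\kappa
\le(1+\kappa)^L\eta_{t+L}+12LHkC_\psi^2\kappa .
\end{equation}
The block lengths sum to at most $H$. By backward induction, $\eta_t\le24H^2kC_\psi^2\kappa\le1$ for all $t$.

Features have norm one, so on $\mathcal G$ each greedy action loses at most $2\max_t\eta_t$ in optimal value. Off $\mathcal G$ the whole episode loses at most $2H$. The expected loss is at most $48H^3kC_\psi^2\kappa+2H\kappa\le\epsilon$.

\subsection{Running time}
Since $k\le H+1$, we have $m=\mathrm{poly}(dH/\epsilon)$, and $L$ obeys the stated bound. If $L=H$, no nets are built. Otherwise $k\le L$, and grids in orthonormal bases give $|\cN_t|\le(mA)^L(d/\kappa)^{O(k)}$. One evaluation of $\hat V_t$ visits a tree with at most $(mA)^L$ leaves. Each leaf needs one scan of $\cN_{t+L}$, with a weighted median for each ray, and one table entry. The total is $(dAH/\epsilon)^{O(L)}$.

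In the tabular case take $\hT_h=\cT_h$ and $\hat u=u$, and use all windows. Then $\mathcal G$ always holds, $d=S$, $C_\psi=1$, and the time is $(OA)^{O(L)}(SH/\epsilon)^{O(1/\gamma)}$. Observability makes the $S$ emission vectors linearly independent, so $S\le O$. This gives the stated bound. For rational input, one may use rational net points and round table entries to multiples of $\kappa$. The slack in \eqref{eq:rec} absorbs this error, so the tabular bound also holds for bit operations. \qed

\subsection{Decodable models and estimates of $u$}\label{app:est}
Under Assumption~\ref{ass:dec}, run Algorithm~\ref{alg:plan} with $k=2$ and $L=H$. No rounding occurs, so the accuracy proof does not use observability. In the tree below a feature, each vector at depth at least $\ell$ is a nonnegative multiple of $\phi_t(w)$ for a sampled window $w$ of length $\ell$. Each level thus contains at most $(mA)^\ell$ rays. Storing one value per ray evaluates $\hat V$ with $(dAH/\epsilon)^{O(\ell)}$ operations and evaluations of $\hat u$.

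\begin{lemma}\label{lem:est}
Let $\kappa\le1/(4H)$. The reward has a $\kappa$-estimate that is drawn and evaluated in time $\mathrm{poly}(dH/\kappa)$. With the parameters \eqref{eq:param}, the bonus has one that takes time $\mathrm{poly}(K)(dAH\Lambda/(\kappa\epsilon))^{O(\ell)}$.
\end{lemma}
\begin{proof}
For the reward, estimate the vector $\int r_h\mu_h$ by averaging $r_h(o)\mu_h(o)/\nu_h(o)\in[0,d]^d$ over samples $o\sim\nu_h$. Accuracy $\kappa/d$ in each coordinate suffices, and Hoeffding's inequality provides it.

For the bonus, let $N(x)=\tn{Q_hx}$. Then $N=\cT_h\cdots\cT_{h^+}f$ for the $1$-Lipschitz function $f(y)=|\one^\top y|$. Draw fresh samples at accuracy
\[
\kappa'=\frac\kappa{4H(1+2\sqrt K/\alpha)},
\]
and let $\hat N=\hT_h\cdots\hT_{h^+}f$, which is a seminorm. By the argument for \eqref{eq:unif} and \eqref{eq:prop}, with probability at least $1-\kappa/2$ we have $|\hat N-N|\le2H\kappa'|\cdot|_h$ for all $h$.

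Whether \eqref{eq:bonus} is formed with $N$ or $\hat N$, comparison with $c=0$ shows that a minimizer has $\alpha\|c\|_2\le2|x|_h$. Hence $|x-\sum_jc_jx_{j,h}|_h\le(1+2\sqrt K/\alpha)|x|_h$, and the two minima differ by at most $\kappa|x|_h/2$.

The problem with $\hat N$ is an explicit Lipschitz convex program over a ball. Solve it at $x/\|x\|_1$ to accuracy $\kappa/(2d)$ by the subgradient method, and rescale. The time bound follows because $K/\alpha^2=\mathrm{poly}(dH\Lambda/\epsilon)$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:dec} and~\ref{thm:main}}
\subsection{MLE guarantee}
Let $\mathcal L_n(\theta)$ be the log-likelihood before round $n$, and let $\cF_n$ be as in Proposition~\ref{prop:vs}. The MLE belongs to $\cF_n$. The next proof is the usual martingale argument for MLE \citep{flambe}, applied conditionally on the anchors. \citet{psrucb} prove a related bound for constrained MLE.

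\begin{lemma}\label{lem:mle}
With probability at least $1-\delta/2$, for every $n$ we have $\theta^*\in\cF_n$, and every $\theta\in\cF_n$ gives the anchors positive likelihood and satisfies
\[
\sum_{h=1}^H\sum_{j<n}\tn{Q_h^\theta x^\theta_{j,h}-Q_h^*x^*_{j,h}}^2\le\alpha^2 .
\]
\end{lemma}
\begin{proof}
Fix $\theta$. Let $p$ and $p^*$ be the conditional laws of the test in episode $(j,h)$ given its anchor, under uniform actions, in the models $\theta$ and $\theta^*$. Put $\mathsf h_{j,h}=1-\int\sqrt{pp^*}$, or $0$ if the anchor has likelihood zero in $\theta$.

Given the anchor, the square root of the likelihood ratio of the test has mean $1-\mathsf h_{j,h}\le e^{-\mathsf h_{j,h}}$. Given earlier episodes, the square root of the likelihood ratio of the anchor has mean at most one. Hence the exponential of
\[
\tfrac12\big(\mathcal L_n(\theta)-\mathcal L_n(\theta^*)\big)+\sum_h\sum_{j<n}\mathsf h_{j,h}
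\]
is a nonnegative supermartingale starting at one. By Ville's inequality and a union bound, with probability at least $1-\delta/2$ the display is at most $\beta$ for all $n$ and $\theta$. Then $\theta^*\in\cF_n$, and each $\theta\in\cF_n$ has finite log-likelihood and $\sum_{h,j}\mathsf h_{j,h}\le2\beta$.

Every test policy satisfies $\pi(\zeta)\le A^\ell\pi_{\mathrm{unif}}(\zeta)$. Under it, the squared Hellinger distance $\frac12\int(\sqrt p-\sqrt{p^*})^2$ is therefore at most $A^\ell\mathsf h_{j,h}$. The squared $L^1$ distance is at most eight times this. Summing gives $16A^\ell\beta=\alpha^2$.
\end{proof}

\subsection{Simulation lemma}
Fix a round. Say that $\theta,\theta'\in\cF$ are \emph{consistent with radii} $(\alpha_h)$ if both give the anchors positive likelihood and
\[
\sum_j\tn{Q^\theta_hx^\theta_{j,h}-Q^{\theta'}_hx^{\theta'}_{j,h}}^2\le\alpha_h^2\quad\text{for all }h.
\]
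This relation is symmetric. By Cauchy--Schwarz it implies, for all $c$,
\begin{equation}\label{eq:cs}
\Big\|\sum_jc_j\big(Q^\theta_hx^\theta_{j,h}-Q^{\theta'}_hx^{\theta'}_{j,h}\big)\Big\|_{\mathrm{test}}\le\alpha_h\|c\|_2 .
\end{equation}
Let $b^\theta_h$ be the bonus with radius $\alpha_h$, and define
\[
J_\theta(\pi)=\sum_{h=1}^H\E^\pi_\theta\,b_h^\theta(x^\theta_h),\qquad
\Delta_h(\pi)=\int\pi(\tau)\,\tn{Q^\theta_h\tilde x^\theta_h(\tau)-Q_h^{\theta'}\tilde x_h^{\theta'}(\tau)}\,d\tau,
\]
where $\tau$ ranges over histories of length $h-1$. Note that $\Delta_H(\pi)=\|P^\pi_\theta-P^\pi_{\theta'}\|_1$.

\begin{lemma}\label{lem:sim}
Let $\Lambda=2$ under Assumption~\ref{ass:dec}, or let $\ell=1$ and $\Lambda=16/\gamma$ under Assumption~\ref{ass:obs}. If $\theta$ and $\theta'$ are consistent, then for all $h$ and $\pi$,
\[
\text{\rm(a)}\ \ \Delta_h(\pi)\le\Lambda J_\theta(\pi),\qquad\qquad
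\text{\rm(b)}\ \ J_{\theta'}(\pi)\le2H\Lambda J_\theta(\pi).
\]
\end{lemma}
\begin{proof}
Objects of $\theta'$ carry a prime, and objects of $\theta$ carry no mark. We start with two facts.

First, let $f$ be a bounded function of tests at step $t$, and let $\sigma$ be a test policy with $\int\sigma f\,Q'_tx'_{j,t}=0$ for every anchor. For any $x$ and $c$,
\[
Q_tx=Q_t\Big(x-\sum_jc_jx_{j,t}\Big)+\sum_jc_j(Q_tx_{j,t}-Q_t'x'_{j,t})+\sum_jc_jQ'_tx'_{j,t}.
\]
Integrate against $\sigma f$, use \eqref{eq:cs}, and minimize over $c$. This gives
\begin{equation}\label{eq:null}
\Big|\int\sigma f\,Q_tx\Big|\le\|f\|_\infty\,b_t(x).
\end{equation}

Second, at step $1$ every anchor has feature $e_1$, so $b_1(e_1)=\inf_c\{|1-\sum_jc_j|+\alpha_1\|c\|_2\}$. The function $q=Q_1e_1-Q_1'e_1$ has test norm at most $2$, and $q=(1-\sum_jc_j)q+\sum_jc_jq$. By \eqref{eq:cs},
\begin{equation}\label{eq:first}
\tn{Q_1e_1-Q'_1e_1}\le2b_1(e_1).
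\end{equation}

Now fix $h$, and let $T=h^+$. Let $\bar\pi$ follow $\pi$ for $h-1$ actions and then take the actions that attain the test norm in $\Delta_h(\pi)$. Then $\Delta_h(\pi)$ is the $L^1$ distance between the two laws of $(\tau_{T-1},o_T)$ under $\bar\pi$. For $t\le h$, the feature $x_t$ has the same law under $\bar\pi$ and $\pi$. Write $\E$ and $\E'$ for expectations under $\bar\pi$ in the two models.

\emph{Part (a), decodable case.} In each model, the conditional density of $o_{t+\ell}$ given the past depends only on the window $w$ on steps $t,\dots,t+\ell-1$. Call these densities $q_t(\cdot|w)$ and $q'_t(\cdot|w)$, with any fixed density where they are undefined. The chain rule for total variation and \eqref{eq:first} give
\[
\Delta_h(\pi)\le2b_1(e_1)+\sum_{2\le t\le T-\ell}\E\|q_t(\cdot|w)-q'_t(\cdot|w)\|_1 .
\]
Let $\chi(w,o)$ be the sign of $q_t(o|w)-q_t'(o|w)$, and put $f(w,o)=\chi(w,o)-\int\chi(w,o')q_t'(o'|w)do'$. Then $|f|\le2$, and the $t$-th summand is $\E f$. In $\theta'$, the function $f$ has mean zero from every anchor under every test policy. Condition on $\tau_{t-1}$ and apply \eqref{eq:null}, with $\sigma$ the continuation of $\bar\pi$. The summand is then at most $2\E b_t(x_t)$. Since $T-\ell\le h$, part (a) follows.

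\emph{Part (a), observable case.} Write $\Delta_h(\pi)=\E\chi-\E'\chi$ for a function $\chi(\tau_{T-1},o_T)\in[-1,1]$. For all histories $\tau$ of the appropriate length and all states $s$, define
\begin{align*}
W_T(\tau,s)&=\int\OO_T'(o|s)\chi(\tau,o)\,do,\\
W_t(\tau,s)&=\int\OO'_t(o|s)\sum_a\bar\pi(a|\tau,o)\int\PP'_t(s'|s,a)\,W_{t+1}((\tau,o,a),s')\,ds'\,do\qquad(t<T).
\end{align*}
Then $|W_t|\le1$. Lemma~\ref{lem:link} in the model $\theta'$ gives measurable functions $|g_t|\le4/\gamma$ with
\[
\int g_t(\tau,o)\mu'_t(o)\,do=\int W_t(\tau,s)\omega_t'(s)\,ds .
\]
At $t=T$ we take $g_T=\chi$, which satisfies the same identity. Since $\E'\chi=\E'g_1(o_1)$,
\begin{equation}\label{eq:tele}
\Delta_h(\pi)=(\E-\E')g_1(o_1)+\sum_{t<T}\E\big[g_{t+1}(\tau_t,o_{t+1})-g_t(\tau_{t-1},o_t)\big].
\end{equation}
By \eqref{eq:first}, the first term is at most $(8/\gamma)b_1(e_1)$.

Fix $t<T$ and a history $\tau$ of length $t-1$. Put $f(o,a,o')=g_{t+1}((\tau,o,a),o')-g_t(\tau,o)$ and $\sigma(a|o)=\bar\pi(a|\tau,o)$. For \emph{every} $x\in\R^d$,
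\begin{align*}
\int\sigma\,g_{t+1}\,Q_t'x
&=\int\sum_a\sigma(a|o)\int W_{t+1}((\tau,o,a),s')\,\omega'_{t+1}(s')^\top B'_t(o,a)x\,ds'\,do\\
&=\int W_t(\tau,s)\,\omega'_t(s)^\top x\,ds
=\int g_t(\tau,o)\,\mu_t'(o)^\top x\,do=\int\sigma\,g_t\,Q'_tx .
\end{align*}
So $\int\sigma fQ'_tx=0$, in particular at the anchors. Apply \eqref{eq:null} at $x=x_t(\tau)$ and average over $\tau$. The $t$-th summand of \eqref{eq:tele} is then at most $(8/\gamma)\E b_t(x_t)$. Since $T-1\le h$, part (a) follows.

\emph{Part (b).} For every history of length $h-1$ and every $c$, the triangle inequality and \eqref{eq:cs} give
\[
b'_h(\tilde x'_h)\le\tn{Q'_h\tilde x'_h-Q_h\tilde x_h}
+\Big\|Q_h\Big(\tilde x_h-\sum_jc_jx_{j,h}\Big)\Big\|_{\mathrm{test}}+2\alpha_h\|c\|_2 .
\]
Minimize over $c$ and integrate against $\pi(\tau)$. By homogeneity of the bonuses,
$\E^\pi_{\theta'}b'_h(x_h')\le\Delta_h(\pi)+2\E^\pi_\theta b_h(x_h)$.
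Summing over $h$ and using (a) gives $J_{\theta'}(\pi)\le(H\Lambda+2)J_\theta(\pi)\le2H\Lambda J_\theta(\pi)$.
\end{proof}

\subsection{Summing the bonuses}
Put
\[
\lambda=\frac{\alpha^2}{dH},\qquad
\Sigma_{n,h}=\lambda I+\sum_{j<n}x^*_{j,h}x_{j,h}^{*\top},\qquad
\iota=\log\Big(e+\frac{KdH}{\alpha^2}\Big).
\]
Consider the bonus of $\theta^*$ at round $n$ and step $h$, with an arbitrary radius $\alpha'$. For a feature $x$, let $z=(x^\top\Sigma_{n,h}^{-1}x)^{1/2}$, and choose $c_j=x_{j,h}^{*\top}\Sigma_{n,h}^{-1}x$. Then $\|c\|_2\le z$. The residual is $\lambda\Sigma_{n,h}^{-1}x$, whose $\ell_1$ norm is at most $\sqrt{d\lambda}\,z$. Hence
\begin{equation}\label{eq:ridge}
b^*_h(x)\le\min\big\{1,\ (\alpha'+\alpha/\sqrt H)\,z\big\}.
\end{equation}
Let $y_{n,h}$ be the value of $\min\{1,z\}$ at $x=x^*_{n,h}$. Lemma~\ref{lem:ell} gives $\sum_ny_{n,h}^2\le2d\iota$ for each $h$.

\begin{proof}[Proof of Theorems~\ref{thm:dec} and~\ref{thm:main}]
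Take all radii equal to $\alpha$. Write $J^*_n$ and $\hat J_n$ for $J_{\theta^*}$ and $J_{\theta_n}$ in round $n$. Since $\alpha\ge1$, \eqref{eq:ridge} gives $b^*_h(x^*_{n,h})\le\min\{1,2\alpha y_{n,h}\}$. The anchor $\tau^{n,h}$ is generated by $\pi^n$ in $\theta^*$. By Lemma~\ref{lem:mart} and Cauchy--Schwarz, with probability at least $1-\delta/2$,
\begin{equation}\label{eq:sum}
\sum_{n=1}^KJ^*_n(\pi^n)\le4H\alpha\sqrt{2Kd\iota}+2\log(2/\delta)\le7H\alpha\sqrt{Kd\iota}.
\end{equation}
The last step uses $2\log(2/\delta)\le\alpha^2\le K$.

On the event of Lemma~\ref{lem:mle}, the models $\theta_n$ and $\theta^*$ are consistent. Apply Lemma~\ref{lem:sim}(a) with $\theta=\theta_n$, then the guarantee of \textsc{Plan}, and then Lemma~\ref{lem:sim}(b) with $\theta=\theta^*$:
\[
\mathcal E_n:=\sup_\pi\|P^\pi_{\theta_n}-P^\pi_{\theta^*}\|_1
\le\Lambda\sup_\pi\hat J_n(\pi)\le\Lambda\hat J_n(\pi^n)+\frac\epsilon4
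\le2H\Lambda^2J_n^*(\pi^n)+\frac\epsilon4 .
\]
By \eqref{eq:sum} and \eqref{eq:param},
\[
\frac1K\sum_{n=1}^K\mathcal E_n\le14H^2\Lambda^2\alpha\sqrt{d\iota/K}+\frac\epsilon4\le\frac\epsilon2 .
\]
Total rewards lie in $[0,1]$, so the value of any policy differs between $\theta_n$ and $\theta^*$ by at most $\mathcal E_n/2$. Thus $\textsc{Plan}(\theta_n,r,\epsilon/2)$ is $(\mathcal E_n+\epsilon/2)$-optimal in $\theta^*$, and the uniform mixture is $\epsilon$-optimal.

The planner is run once in each of the $HK$ episodes, with accuracy $\epsilon/(4\Lambda)$. The time bounds follow from Theorem~\ref{thm:plan} and Appendix~\ref{app:est}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vs}]
Lemma~\ref{lem:mle} does not depend on how the policies $\pi^n$ are chosen. On its event, $\theta_n$ and $\theta^*$ are consistent with radii $\alpha_{n,h}$ that satisfy $\sum_h\alpha_{n,h}^2\le\alpha^2$. Since $\theta^*\in\cF_n$, optimism and Lemma~\ref{lem:sim}(a) bound the suboptimality of $\pi^n$ by $\Lambda J_{\theta^*}(\pi^n)$, computed with these radii.

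By \eqref{eq:ridge}, $b_h^*(x^*_{n,h})\le(\alpha_{n,h}+\alpha/\sqrt H)y_{n,h}+y_{n,h}^2$. By Lemma~\ref{lem:mart}, with probability at least $1-\delta/2$,
\[
\sum_{n,h}\E[y_{n,h}^2|\mathrm{past}]\le\Xi:=4Hd\iota+2\log(2/\delta).
\]
Also $\sum_{n,h}(\alpha_{n,h}+\alpha/\sqrt H)^2\le4K\alpha^2$. By Cauchy--Schwarz, the average suboptimality is at most $\Lambda(2\alpha\sqrt{\Xi/K}+\Xi/K)$. This is at most $\epsilon$ for some $K=\widetilde O(dH\Lambda^2\alpha^2/\epsilon^2)$, and each round uses $H$ episodes.
\end{proof}

\end{document}
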